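\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title[Weak Recovery from Three Projections]{A Short Proof of Weak Recovery\\ from Three Tomographic Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Petra and Schn\"orr derived sparsity thresholds for recovering $k$ random particles in a $d\times d\times d$ volume from three orthogonal projections. We give a short, rigorous analysis based on the signs of a null vector. For $k\le 1.87\,d^{3/2}$, a range that includes their critical value $k_{crit}\sim\sqrt2\,d^{3/2}$, recovery with a randomly perturbed matrix succeeds with probability tending to one. With the unperturbed matrix it succeeds with probability $\exp(-k^4/4d^6)+o(1)$. At their unperturbed threshold this exceeds $0.9$ but does not tend to one. Their deterministic recovery theorems follow in a few lines, with the expansion constant $(\sqrt5-1)/2$ lowered to $1/2$.
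\end{abstract}

\maketitle

\section{Introduction}

Reconstructing particles in a fluid from three camera images leads to a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad x\ge0,\qquad A\in\{0,1\}^{3d^2\times d^3},
\end{equation}
where $x$ is supported on the cells occupied by $k$ random particles. The question is how large $k$ can be before a second solution appears.

Petra and Schn\"orr \cite{PS} answer in terms of the expected number $N_R(k)$ of rays that meet a particle and the expected number $N_C(k)$ of cells lying on three such rays. Their main result \cite[Props.~5.6, 5.7]{PS} asserts uniqueness with high probability
\begin{align}
&\text{for $A$, if } k\le \frac{N_C(k_\delta)}{1+\delta},
&&\text{where } N_R(k_\delta)=3\delta N_C(k_\delta),\quad \delta>\frac{\sqrt5-1}{2},\label{eq:PS1}\\
&\text{for perturbed $A$, if } k\le k_{crit},
&&\text{where } N_R(k_{crit})=N_C(k_{crit}).\label{eq:PS2}
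\end{align}
The derivation combines expander theorems, Kruskal ranks, a reduced system and a martingale tail bound. Its last step inserts expected values into expansion conditions that are needed for \emph{all} subsets of the particles. Accordingly, ``high probability'' has only an informal meaning there \cite[Rem.~5.1]{PS}, and no failure probability is obtained.

We replace this chain by one observation. A second solution forces the particles to contain a small dense set, a deep tree, or four alternate corners of a box. A union bound excludes the first possibility and a scalar recursion excludes the second. Perturbation makes the third harmless.

\subsection*{Contribution and Organization}
Section~\ref{sec:prelim} describes the model, three standard inequalities and earlier work. Section~\ref{sec:null} records two facts about null vectors, which at once give the deterministic Theorems 3.1, 3.4 and 3.5 of \cite{PS}. Section~\ref{sec:weak} proves our main result, Theorem~\ref{thm:main}. It establishes \eqref{eq:PS2} on a larger range, with an error rate. It also gives the limiting success probability in \eqref{eq:PS1}, and shows that \eqref{eq:PS1} is false if read as convergence to one. The further, conditional threshold $k_{max}$ of \cite{PS} is discussed in Remark~\ref{rem:kmax}. No result of \cite{PS} is used to prove recovery.

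\subsection*{Notation}
We write $[d]=\{1,\dots,d\}$. The sets $I^+(v)$ and $I^-(v)$ index the positive and negative entries of a vector $v$. For a set $T$ of columns, $\calN(T)$ is the set of rows with a non-zero entry in some column of $T$. A matrix $B$ \textbf{recovers} $x\ge0$ if $x$ is the only solution $x'\ge0$ of $Bx'=Bx$. Asymptotic notation refers to $d\to\infty$. Statements of \cite{PS} are numbered as in the arXiv version.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Imaging Model and Its Graph}\label{sec:model}
The \textbf{cells} are the points of $[d]^3$, the \textbf{rays} are its $3d^2$ axis-parallel lines, and $A$ is the ray--cell incidence matrix. We place $k$ particles independently and uniformly in the cells. The set of occupied cells is $X$, and $x\ge0$ is any vector with support $X$.

The \textbf{perturbed matrix} $\tilde A$ has independent entries, uniform on $[1-\varepsilon,1+\varepsilon]$, in place of the ones of $A$, where $0<\varepsilon<1$. In \cite{PS} the columns are then normalized. This does not affect the sign patterns of null vectors, so we omit it.

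Regard the $3d$ axis-parallel planes of the grid as the \textbf{vertices} of a complete tripartite graph. A ray lies in two planes and is an \textbf{edge}. A cell lies in three planes and is a \textbf{triangle}. For a set $T$ of cells, $\calN(T)$ is then a graph, whose vertex set we denote by $V(T)$. This graph may have triangles that do not belong to $T$.

A \textbf{box} is a product of three $2$-element subsets of $[d]$. It has $8$ cells and meets $12$ rays, and its graph is an octahedron. A box splits into two \textbf{tetrahedra}, each consisting of four cells no two of which share a ray.

\subsection{Correlation Bounds}
A \textbf{$p$-random set} $Y$ contains each cell independently with probability $p$. We use the following classical facts about it.
\begin{itemize}
\item \emph{Harris} \cite[Ch.~6]{AS}. Decreasing events $E_i$ satisfy $\Pr(\bigcap_i E_i)\ge\prod_i\Pr(E_i)$.
\item \emph{Van den Berg--Kesten} \cite{BK}. For increasing events $E_i$, the probability that $Y$ contains pairwise disjoint sets $Y_i\in E_i$ is at most $\prod_i\Pr(E_i)$.
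\item \emph{Janson} \cite[Ch.~8]{AS}. The probability that $Y$ contains none of the sets $H_1,\dots,H_n$ is at most $e^{-\mu+\Delta}$. Here $\mu=\sum_i p^{|H_i|}$, and $\Delta$ is the sum of $p^{|H_i\cup H_j|}$ over all $i\ne j$ with $H_i\cap H_j\ne\emptyset$.
\end{itemize}
The last inequality serves only to bound the success probability of $A$ from above.

\subsection{Related Work}
The arguments of \cite{PS} build on \cite{KDXH,PS09,WXT}, where the sign identity \eqref{eq:signs} and the use of perturbation can be found. The sequel \cite{PSS} treats other geometries by the same substitution of expected values. We know of no earlier complete proof of \eqref{eq:PS2}.

The closest rigorous results concern different models. Bresler, Guo, Polyanskiy and Yao \cite{BGPY} determine the exponent, again $3/2$, at which a random triple system ceases to be recoverable from its pair counts. Their threshold theorem does not cover the critical exponent itself, where \eqref{eq:PS1} and \eqref{eq:PS2} lie. Villani and Yang \cite{VY} recover planted hypergraph matchings by peeling. Their spurious hyperedges are independent, whereas our spurious cells are created by the particles.

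Several ideas below are borrowed. The recursion in Lemma~\ref{lem:tree}, with its doubly exponential decay, is familiar from cores and peeling \cite{Mo,JMT}. Limiting the number of degenerate growth steps by a density function, as in Lemma~\ref{lem:box}, is a device from random Ramsey theory, see \cite{NS}. A Poisson number of smallest obstructions also governs the collapsibility of random complexes \cite{ALLM,Ne}. In particular, Newman \cite{Ne} isolates octahedra in random flag complexes by local sparsity and a degree count, as in the last step of Lemma~\ref{lem:box}. He works at densities where all strongly connected components have logarithmic size. We need no bound on components.

\section{Null Vectors, Perturbation, and Expanders}\label{sec:null}

In this section $A$ may be any $0/1$ matrix with $\ell\ge1$ ones in each column, and $B$ is a non-negative matrix with the same zero pattern.

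\subsection{Signs and Supports}
If $B$ does not recover $x$, subtracting $x$ from a second solution gives a vector $v$ with
\begin{equation}\label{eq:witness}
v\ne0,\qquad Bv=0,\qquad I^-(v)\subseteq X=\supp(x).
\end{equation}
A row that meets $\supp(v)$ must meet entries of both signs. Hence
\begin{equation}\label{eq:signs}
\calN(I^-(v))=\calN(I^+(v))=\calN(\supp(v))\ne\emptyset .
\end{equation}
Perturbation enters only through the next lemma, a variant of the generic rank principle used in \cite{KDXH}.

\begin{lemma}\label{lem:generic}
Almost surely, the support $Z$ of every non-zero null vector of $\tilde A$ satisfies $|\calN(Z)|<|Z|$.
\end{lemma}

\begin{proof}
Fix one of the finitely many sets $Z\ne\emptyset$ with $|\calN(Z)|\ge|Z|$. Reveal the rows in $\calN(Z)$ one at a time, and consider their common kernel in $\R^Z$. As long as this kernel contains a vector without zero entries, the next row is almost surely not orthogonal to that vector, so the dimension drops. After $|Z|$ rows no such vector is left.
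\end{proof}

\subsection{Deterministic Recovery Guarantees}
Let $\overline S$ be the set of columns all of whose rows lie in $\calN(S)$. In \cite{PS} this set is written $\calN(\calN(S))\setminus\calN(\calN(S)^c)$.

\begin{proposition}\label{prop:det}
Let $B=A$ and $\delta>1/2$, or let $B=\tilde A$ and $\delta\ge1/\ell$. Then $B$ recovers (almost surely, in the second case) every $x\ge0$ whose support $X$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $|\calN(S)|\ge\delta\ell\,|\overline S|$ for all $S\subseteq X$.
\item[(b)] $|X|<\delta\nu$, where $\nu$ is an integer such that $|\calN(T)|\ge\delta\ell\,|T|$ for all sets $T$ of at most $\nu$ columns.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $v$ satisfies \eqref{eq:witness}, and put $S=I^-(v)$ and $Z=\supp(v)$. Then $|\calN(Z)|<\delta\ell|Z|$. For $\tilde A$ this is Lemma~\ref{lem:generic}. For $A$ it holds because each row in $\calN(Z)$ meets $Z$ at least twice, which is the unique-neighbor count of \cite{SS}.

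By \eqref{eq:signs}, $\calN(S)=\calN(Z)$ and $Z\subseteq\overline S$, contradicting (a). Under (b) we must have $|Z|>\nu$, and a $\nu$-element subset of $Z$ gives the contradiction $\delta\ell\nu\le|\calN(Z)|=|\calN(S)|\le\ell|X|$.
\end{proof}

Part (a) contains Theorems 3.4 and 3.5 of \cite{PS}. Part (b) contains Theorem 3.1 there, since $1/(1+\delta)<\delta$ for $\delta>(\sqrt5-1)/2$. The proposition is not needed for Theorem~\ref{thm:main}.

\section{Weak Recovery}\label{sec:weak}

We return to the model of Section~\ref{sec:model} and define
\begin{equation}\label{eq:lambda}
\lambda_*:=\min_{0<q<1}\frac{-\ln(1-q)}{q^4}\approx3.509 .
\end{equation}
The power series of the logarithm gives $\lambda_*>1+\frac12+\frac13+\frac14>2$, and $q=0.9$ gives $\lambda_*<4$. In the next two subsections $\lambda<\lambda_*$ is fixed, $Y$ is a $p$-random set with $d^3p^2\le\lambda$, and $h:=\lceil\ln\ln d\rceil$.

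\subsection{Small Sets of Particles}
For a set $T$ of cells, put
\[
f(T):=2|V(T)|-3|T|.
\]
A set of cells is \textbf{thin} if $f(T)\ge0$ for all its subsets $T$ with $|T|\le16h+1$.

\begin{lemma}\label{lem:thin}
$Y$ is thin with probability at least $1-d^{-1/2+o(1)}$.
\end{lemma}

\begin{proof}
A set of $m$ cells with $f<0$ has at most $w=\lfloor(3m-1)/2\rfloor$ vertices. Since $p\le2d^{-3/2}$, the expected number of such sets in $Y$ is at most
\[
(3d)^w\,w^{3m}\,p^m\le d^{-1/2}\,3^w\,2^m\,w^{3m}.
\]
Summing over $m\le16h+1=O(\ln\ln d)$ gives $d^{-1/2+o(1)}$.
\end{proof}

\subsection{Trees of Particles}
By \eqref{eq:signs}, a ray through a negative cell of a null vector contains a positive cell, whose other two rays contain negative cells again. The following definition records this branching.

\begin{definition}
A \textbf{fork} on a ray $r$ consists of a cell $g$ on $r$, its \textbf{center}, and two cells $c,c'\ne g$, its \textbf{tips}, one on each of the other rays through $g$. Two further rays pass through each tip, and these four rays are the \textbf{exits}.

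A \textbf{$0$-tree} is empty. A \textbf{$(t+1)$-tree} on $r$ is a fork on $r$ together with a $t$-tree on each exit. A set of cells \textbf{carries} a tree if the tips of all forks of the tree are pairwise distinct and belong to the set.
\end{definition}

\begin{lemma}\label{lem:tree}
The probability that $Y$ carries an $h$-tree is $O(1/d)$.
\end{lemma}

\begin{proof}
Let $q_t$ be the probability that $Y$ carries a $t$-tree on a given ray. By symmetry it does not depend on the ray. Carrying a $(t+1)$-tree with a prescribed first fork requires two tips and four $t$-trees to occur disjointly. By the van den Berg--Kesten inequality, this has probability at most $p^2q_t^4$.

There are $d$ centers on the ray, each belonging to at most $d^2$ forks. Fix $\lambda'\in(\lambda,\lambda_*)$. Harris' inequality, applied to the $d$ events that a given center starts no carried tree, gives for large $d$
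\[
1-q_{t+1}\ge(1-d^2p^2q_t^4)^d\ge(1-\lambda q_t^4/d)^d\ge\exp(-\lambda'q_t^4).
\]
Thus $q_t\le a_t$, where $a_0=1$ and $a_{t+1}=1-\exp(-\lambda'a_t^4)$.

By \eqref{eq:lambda}, $1-\exp(-\lambda'a^4)<a$ on $(0,1]$, so $a_t$ decreases to $0$. Choose $t_0$, independent of $d$, with $a_{t_0}\le1/4$. For $t\ge t_0$ we have $a_{t+1}\le4a_t^4\le a_t^3$, whence
\[
q_h\le\exp(-3^{h-t_0})\le\exp\big(-3^{-t_0}(\ln d)^{\ln3}\big)=O(d^{-3}).
\]
It remains to sum over the $3d^2$ rays.
\end{proof}

\subsection{Reduction to a Box}
The next lemma is deterministic. Again $B$ is any non-negative matrix with the zero pattern of $A$.

\begin{lemma}\label{lem:box}
Suppose that $X$ is thin and carries no $h$-tree. If $B$ does not recover $x$, then $B$ has a null vector whose support is a box and whose negative cells form a tetrahedron in $X$.
\end{lemma}

\begin{proof}
Take $v$ as in \eqref{eq:witness} and put $S=I^-(v)\subseteq X$.

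\emph{Step 1: a set on which $f$ cannot be lowered.}
Let $\phi_j$ be the minimum of $f$ over the non-empty subsets of $S$ with at most $4hj+1$ cells. These integers satisfy $3=\phi_0\ge\dots\ge\phi_4\ge0$, so $\phi_j=\phi_{j+1}$ for some $j\le3$. A set $T$ attaining $\phi_j$ satisfies
\begin{equation}\label{eq:stable}
f(U)\ge f(T)\ge0\qquad\text{whenever } T\subseteq U\subseteq S,\quad |U\setminus T|\le4h .
\end{equation}
Call such a set $U$ \emph{tight} if $f(U)=f(T)$ and $|U\setminus T|\le4h-2$. If $U$ is tight, then
\begin{equation}\label{eq:two}
\text{every cell of $S$ with at least two vertices in $V(U)$ belongs to $U$,}
\end{equation}
since otherwise adding that cell would lower $f$.

\emph{Step 2: attaching a fork.}
Let $U$ be tight. Consider a fork on an edge $r\in\calN(U)$, with tips $c,c'\in S$, whose center $g$ is not a triangle of $\calN(U)$. Then some tip is not in $U$. This tip contains an end of $r$ and the third vertex $w$ of $g$, so $w\notin V(U)$ by \eqref{eq:two}. Both tips contain $w$, so neither is in $U$.

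Adding the two tips to $U$ brings at most three new vertices, namely $w$ and one more for each tip. By \eqref{eq:stable} it brings exactly three, and $f$ is unchanged. The graph therefore grows by joining a new vertex to both ends of an edge three times, and the only new triangles are $g,c,c'$. In particular, the exits are four new edges, each lying in just one triangle, and no old edge except $r$ gains a triangle.

\emph{Step 3: every cell of $\supp(v)$ with an edge in $\calN(T)$ is a triangle of $\calN(T)$.}
For negative cells this follows from \eqref{eq:two}. Suppose that it fails for a positive cell $g$ on an edge $r\in\calN(T)$. By \eqref{eq:signs} we can build an $h$-tree on $r$ with first center $g$, all centers positive and all tips negative. We claim that its tips are distinct.

Take any two positions of tips in the tree. The paths from the root to these positions contain at most $2h-1$ forks in total. Attach these forks to $T$ one at a time, parents first. Step~2 applies to the first fork by the choice of $g$. Each later fork sits on an exit that has not been used before. By induction and Step~2, the current set is tight and the only triangle on that exit is a tip, which is negative. So the positive center is not a triangle of the current graph, and Step~2 applies again.

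Each of these forks thus adds two new cells, which proves the claim. But then $X$ carries an $h$-tree, a contradiction.

\emph{Step 4: counting degrees.}
By Step~3 and \eqref{eq:signs}, each edge of $\calN(T)$ lies in at least two triangles of $\calN(T)$. The neighbors of any vertex therefore span a bipartite graph of minimum degree at least two, so there are at least four of them. Since $f(T)\ge0$,
\[
4|V(T)|\le2|\calN(T)|\le6|T|\le4|V(T)| .
\]
Hence every vertex has exactly four neighbors. They form a $4$-cycle, with two vertices in each of the other two classes.

Let $y_1z_1y_2z_2$ be the cycle around a vertex $u$. Each of its vertices has exactly one neighbor other than $u$ in the class of $u$. This neighbor is the same for $y_i$ and $z_j$, because the edge $y_iz_j$ lies in two triangles. Call it $u'$. The octahedron of the box $Q=\{u,u'\}\times\{y_1,y_2\}\times\{z_1,z_2\}$ is then a component of $\calN(T)$.

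By Step~3, the twelve rays of $Q$ meet $\supp(v)$ only inside $Q$. So the restriction of $v$ to $Q$ is a null vector. By \eqref{eq:signs}, the two cells of $Q$ on each of these rays have opposite signs, and the negative ones form a tetrahedron in $S$.
\end{proof}

\subsection{Unperturbed and Perturbed Systems}

\begin{theorem}\label{thm:main}
Fix $0<\gamma<\sqrt{\lambda_*}\approx1.873$. The following holds uniformly for $k\le\gamma d^{3/2}$.
\begin{itemize}
\item[(a)] $A$ recovers $x$ with probability $\exp\big(-k^4/(4d^6)\big)+o(1)$.
\item[(b)] Almost every $\tilde A$ recovers $x$ with probability at least $1-d^{-1/2+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Extend the particles to an infinite independent sequence. Let $Y_\pm$ be the set of cells occupied by the first $K_\pm$ of them, where $K_\pm$ is Poisson with mean $\max(k\pm d,0)$ and independent of the sequence. Then $Y_\pm$ is $p_\pm$-random with $p_\pm=k/d^3+O(d^{-2})$. By Chebyshev's inequality, $Y_-\subseteq X\subseteq Y_+$ with probability $1-O(d^{-1/2})$.

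Apply Lemmas~\ref{lem:thin} and~\ref{lem:tree} to $Y_+$, with $\gamma^2<\lambda<\lambda_*$. They show that $X$ satisfies the hypotheses of Lemma~\ref{lem:box} with probability at least $1-d^{-1/2+o(1)}$. A box has $8$ cells and $12$ rays, so by Lemma~\ref{lem:generic}, almost surely no box is the support of a null vector of $\tilde A$. This proves (b).

Under the same hypotheses, $A$ recovers $x$ unless $X$ contains a tetrahedron. Conversely, a tetrahedron in $X$ prevents recovery, because the complementary tetrahedron has the same projections. It remains to find the probability that $X$ contains no tetrahedron.

There are $2\binom d2^3$ tetrahedra. Two cells of a tetrahedron span five vertices, and three cells determine it. Hence $O(d^9)$ pairs of tetrahedra share one cell, $O(d^7)$ pairs share two, and none share more. For $p=p_\pm$ we obtain
\[
\mu=2\binom d2^3p^4=\frac{k^4}{4d^6}+o(1),\qquad \Delta=O(d^9p^7+d^7p^6)=o(1).
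\]
By the inequalities of Harris and Janson, each of $Y_\pm$ contains no tetrahedron with probability $e^{-\mu}+o(1)$. The same then holds for $X$, which proves (a).
\end{proof}

\subsection{Critical Sparsity Values}
To compare with \cite{PS} we only have to locate the thresholds defined there. They are given in terms of
\begin{align*}
N_R(k)&=3d^2\Big(1-\big(1-\tfrac1{d^2}\big)^k\Big),\\
N_C(k)&=d^3\Big(1-3\big(1-\tfrac1{d^2}\big)^k+3\big(1-\tfrac{2d-1}{d^3}\big)^k-\big(1-\tfrac{3d-2}{d^3}\big)^k\Big).
\end{align*}
Binomial expansion gives $N_R\sim3k$ and $N_C\sim k+k^3/d^3$, uniformly for $1\le k\le d^{7/4}$. For larger $k$, monotonicity gives $N_C\ge(1-o(1))d^{9/4}$, while $N_R\le3d^2$. So for fixed $0<\beta\le3$ and $k\ge1$,
\begin{equation}\label{eq:solve}
N_R(k)=\beta N_C(k)\quad\Longrightarrow\quad k=\big(\sqrt{3/\beta-1}+o(1)\big)\,d^{3/2}.
\end{equation}

\begin{corollary}\label{cor:PS}
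For $k\le k_{crit}$, almost every $\tilde A$ recovers $x$ with probability at least $1-d^{-1/2+o(1)}$. In the range \eqref{eq:PS1}, $A$ recovers $x$ with probability greater than $0.9$ for large $d$. At the upper end of that range, for fixed $\delta<1$, this probability has a limit smaller than $1$.
\end{corollary}

\begin{proof}
By \eqref{eq:solve}, $k_{crit}\sim\sqrt2\,d^{3/2}$. Since $2<\lambda_*$, Theorem~\ref{thm:main}(b) applies. Likewise, the bound in \eqref{eq:PS1} is $(\gamma_\delta+o(1))d^{3/2}$, where
\[
\gamma_\delta=\frac{\sqrt{1/\delta-1}}{\delta(1+\delta)}<0.79 .
\]
Now use Theorem~\ref{thm:main}(a), noting that $\exp(-0.79^4/4)>0.9$ and that $\gamma_\delta>0$ for $\delta<1$.
\end{proof}

\begin{remark}\label{rem:kmax}
Proposition 5.8 of \cite{PS} gives a larger threshold $k_{max}=N_R(\tilde k_{max})/3$ for perturbed systems, where $N_R(\tilde k_{max})=\delta N_C(\tilde k_{max})$ and $\delta>(\sqrt5-1)/2$. It assumes that $|\calN(T)|\ge|T|$ for all sets of at most $\tilde r_0$ cells, with $\tilde r_0$ of order $d^{3/2}$, and rests on the implication that fewer than $\tilde r_0/3$ particles are then recovered. This implication is Proposition~\ref{prop:det}(b) with expansion constant $1/3$. The assumption, however, fails for the tomographic matrix once $\tilde r_0\ge64$, since a $4\times4\times4$ block meets only $48$ rays.

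By \eqref{eq:solve}, $k_{max}\sim\sqrt{3/\delta-1}\,d^{3/2}$. Theorem~\ref{thm:main}(b) therefore gives recovery up to $k_{max}$ without that assumption when $\delta>3/(1+\lambda_*)\approx0.665$. We do not prove an unconditional statement for the remaining values of $\delta$, which correspond to $k/d^{3/2}$ between about $1.873$ and $1.963$.
\end{remark}

\section{Conclusions}
Weak recovery from three projections can be proved by following the signs of a null vector, without expansion estimates or reduced systems. Up to $1.87\,d^{3/2}$ particles, and outside an event of vanishing probability, failure for the unperturbed matrix requires four particles in alternate corners of a box. The effect of perturbation in this range is to make the eight columns of every box independent. We do not claim that the constant $\sqrt{\lambda_*}$ is optimal.

\end{document}
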